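# Compact Formulations for the Maximum Weight Connected Subgraph Problem: A Dichotomy for Induced-Minor-Closed Classes

Claude

*Autonomous unpublished manuscript*

**Abstract** The *Maximum Weight Connected Subgraph Problem* (MWCS) asks for a connected node set of largest total weight, where weights may have either sign. We determine its complexity on every class of undirected graphs that is closed under node deletion and edge contraction. Let $M_h$ be a clique on $2h$ nodes together with $h$ nodes of degree two, attached to disjoint pairs of clique nodes. If the class omits some planar graph and some $M_h$, then the MWCS is solvable in polynomial time, and the connected subgraph polytope has an exact extended formulation of polynomial size. The degree of the polynomial depends on the class. Both statements remain true under a cardinality constraint, or under a budget constraint with integer data given in unary. On every other such class the MWCS is NP-hard, and extended formulations need size $2^{\Omega(n^{1/4})}$ in the worst case.

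## 1 Introduction

In reserve design, forest planning and the analysis of biological networks, one selects a connected set of nodes, and all profits and costs are attached to the nodes. The edges only certify connectivity. Álvarez-Miranda, Ljubić and Mutzel [1] took this as a reason to study the MWCS directly, through node separators and the connected subgraph polytope. They also noted that the problem inherits the tractable cases of the Prize-Collecting Steiner Tree Problem, such as bounded treewidth. This raises the question of how much easier connectivity becomes when edges carry no weights.

Several partial answers are known. Wang, Buchanan and Butenko [17] described the polytope for forests and for graphs of independence number at most two. Rehfeldt, Franz and Koch [14] gave a compact description for independence number at most three. Node-weighted connectivity problems can also be solved efficiently on a given decomposition of bounded mim-width [3]. Bodlaender et al. [4] classified the Node-Weighted Steiner Tree Problem on classes defined by one forbidden induced subgraph. That problem is NP-hard on planar graphs [10] and on split graphs [18].

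A model with node variables can discard a node, but it cannot discard a single edge. We therefore classify graphs by *induced minors*, which arise from node deletions and edge contractions. Classes closed under these operations can be dense and can have unbounded treewidth and mim-width. Excluding a planar induced minor is not in general enough for tractability: Bonnet and Chang recently showed this for the stable set problem (see [6]).

**Our Contribution:** We show that, among induced-minor-closed classes of undirected graphs, there are exactly two obstructions for the MWCS: the planar graphs and the graphs $M_h$. Once one graph of each kind is excluded, we obtain a polynomial-time algorithm and an exact linear program of polynomial size whose constraints do not depend on the weights. The result covers bounded treewidth, bounded independence number, bounded asteroidal number and circular-arc graphs, among others.

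Section 2 states the result and proves the lower bounds. Section 3 constructs balanced separators that can be described by a bounded number of nodes and that respect a given connected set. Section 4 turns them into the formulation.

## 2 The MWCS on Induced-Minor-Closed Classes

All graphs are finite, simple and undirected. A node set is *connected* if it is nonempty and induces a connected graph.

**Definition 1** *Given $G=(V,E)$ with $|V|=n$ and weights $p:V\to\mathbb Q$, the MWCS asks for a connected set $S$ that maximizes $p(S)$. The* connected subgraph polytope *is*
$$\mathscr P(G)=\operatorname{conv}\{(\mathbf x,\mathbf y)=(\chi^{\{\rho\}},\chi^S)\mid S \text{ connected},\ \rho\in S\}.$$
*For costs $c:V\to\mathbb Z_{\ge0}$ and a set $\mathcal A\subseteq\{0,\dots,b_{\max}\}$, the polytope $\mathscr P(G,c,\mathcal A)$ is defined in the same way from the connected sets with $c(S)\in\mathcal A$.*

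The variables $\mathbf x$ select the root, as in [1]. Cardinality and budget constraints are special cases of $c(S)\in\mathcal A$. An *extended formulation* of a polytope is a linear system whose solution set projects onto it. Its *size* is the number of inequalities.

The graph $M_h$ consists of a clique $\{t_1,\dots,t_{2h}\}$ and nodes $w_1,\dots,w_h$ with $N(w_i)=\{t_{2i-1},t_{2i}\}$.

**Theorem 1** *Let $\mathcal G$ be a class of graphs closed under induced minors.*

1. *Suppose that $\mathcal G$ omits some planar graph and some $M_h$. For $G\in\mathcal G$, the MWCS can be solved, and an extended formulation of $\mathscr P(G)$ can be constructed, in time polynomial in $n$. With a constraint $c(S)\in\mathcal A$, the same holds in time polynomial in $n$ and $b_{\max}$.*
2. *Otherwise the MWCS is NP-hard on $\mathcal G$. Moreover, for infinitely many $n$ there is an $n$-node graph $G\in\mathcal G$ such that every extended formulation of $\mathscr P(G)$ has size $2^{\Omega(n^{1/4})}$.*

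Running times are also polynomial in the encoding length of the weights. Giving terminals a large weight shows that part 1 includes the Node-Weighted Steiner Tree Problem.

**Corollary 1** *On graphs with no induced minor $H$, part 1 applies if $H$ has a clique of at most four nodes such that the remaining nodes are pairwise nonadjacent and have degree at most two. For every other $H$, part 2 applies.*

*Proof.* Part 1 applies exactly when $H$ is planar and is an induced minor of some $M_h$. The induced minors of the graphs $M_h$ are the graphs made of a clique and an independent set of nodes of degree at most two. Such a graph is planar exactly when that clique has at most four nodes. □

*Proof of Theorem 1, part 2.* Let $F$ be a connected plane graph with $h\ge2$ edges. We encode its vertex covers in a graph $G\in\mathcal G$ with $O(h)$ nodes, using constructions in the style of [10, 18].

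Suppose first that $\mathcal G$ contains all $M_h$. Contracting clique edges of $M_h$ gives a clique on $V(F)$ with one node of degree two for each edge of $F$. Call these nodes *forced*. A set containing all forced nodes is connected exactly when its other nodes form a vertex cover of $F$.

Now suppose that $\mathcal G$ contains all planar graphs. Obtain $F'$ by replacing each edge $uv$ with a path $u,a,b,v$. Subdivide each edge of $F'$ by a forced node. In each face, add a forced node adjacent to the nodes of $F'$ on its boundary.

A connected set containing all forced nodes contains a vertex cover of $F'$. Conversely, a vertex cover of $F'$ contains $a$ or $b$ on every edge of $F$. It therefore links all face nodes, and forms a connected set together with the forced nodes. The covers of $F'$ that contain exactly one node of each pair $a,b$ project onto the covers of $F$. The minimum cover sizes of $F'$ and $F$ differ by $h$.

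In both cases, large weights on forced nodes and weight $-1$ elsewhere give a reduction from planar Vertex Cover. Also, a face of $\mathscr P(G)$ projects onto the vertex cover polytope of $F$, which is affinely equivalent to its stable set polytope. By Avis and Tiwary [2], there are planar graphs with $O(m^2)$ nodes whose stable set polytopes need size $2^{\Omega(\sqrt m)}$. Passing to a component preserves this bound. □

## 3 Node Separators That Preserve Connectivity

Every planar graph is an induced minor of a grid. We may thus fix $g$ and $h$ and assume from now on that **$G$ has neither the $g\times g$ grid nor $M_h$ as an induced minor**. *Bounded* means bounded in terms of $g$, $h$ and any other stated parameters.

**Notation and Preliminaries:** For a node set $X$, let $N(X)$ be its set of outside neighbors, and let $N[X]=X\cup N(X)$.

For an independent set $W$, a *$W$-cut* is a set $X=N[R]\cup Y$, given with its *support* $Y$ and its *centers* $R\subseteq W\cap Y$. Its *order* is $|Y|$. Separators of this form are familiar from a conjecture of Gartland and Lokshtanov (see [19]), which we do not use. If $I\supseteq W$ is independent, then $I\cap X\subseteq Y$.

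A *separation* $(V_1,V_2)$ covers all nodes and has no edge between $V_1\setminus V_2$ and $V_2\setminus V_1$. Its order is $|V_1\cap V_2|$. A *$K_t$-model* consists of $t$ disjoint, pairwise adjacent connected sets. It is *rooted at* a set $T$ of size $t$ if each of its sets contains one node of $T$.

A *bramble* $\mathcal B$ is a family of connected sets, called *members*, any two of which intersect or are adjacent. Its *order* is the minimum size of a set hitting all members. If $X$ does not hit $\mathcal B$, all members avoiding $X$ lie in one component $\beta(X)$ of the graph with $X$ removed.

Suppose that $X$ together with any two further nodes fails to hit $\mathcal B$. Let each cut node $u$ of $\beta(X)$ point towards $\beta(X\cup\{u\})$. No two cut nodes point away from each other, so all point towards one block, the *main block* $B(X)$. Every member avoiding $X$ meets $B(X)$. Hence this block has at least three nodes and is 2-connected.

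All paths in $\beta(X)$ from a node $v$ to $B(X)$ enter the block at the same node, the *head* of $v$. The nodes with head $b$ form the *piece* $D_b$, which is connected and contains $b$. An edge between different pieces joins their heads.

If $X\subseteq X'$ and both main blocks are defined, then $B(X')\subseteq B(X)$. Otherwise $B(X')$ would lie in a piece $D_b$, and a member avoiding $X'\cup\{b\}$ could not meet both blocks.

We use three published results.

* **(T1)** For all $g,t$ there is $q$ such that a graph with a bramble of order at least $q$ has a $K_t$-model or a $g\times g$ grid as an induced minor [9, 16].
* **(T2)** For a set system of VC-dimension at most $d$ and a probability measure on its ground set, the sets of measure at least $\varepsilon$ have a hitting set whose size is bounded in terms of $d$ and $\varepsilon$ [12].
* **(T3)** A family of nonempty sets has a hitting set whose size is bounded in terms of two numbers $\nu$ and $\lambda$ [7]. Here $\nu$ is the maximum number of pairwise disjoint sets. The number $\lambda$ is the maximum size of a subfamily in which every two sets share an element that lies in no other set of the subfamily.

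### 3.1 Consequences of the Excluded Graphs

**Lemma 1.** *If $W$ is independent in $G$, the sets $N[v]\cap W$, $v\in V$, have VC-dimension less than $3h$.*

*Proof.* Suppose that $\{a_1,\dots,a_{2h},w_1,\dots,w_h\}\subseteq W$ is shattered. Choose $u_j$ with trace $\{a_1,\dots,a_j,w_{\lceil j/2\rceil}\}$ on this set. The nodes $u_j$ are distinct and lie outside $W$. The sets $\{u_j,a_j\}$ form a $K_{2h}$-model, and together with the $w_i$ they give $M_h$ as an induced minor. □

For a set $R$, let $A(R)$ be the set of nodes with at least $3h$ neighbors in $R$.

**Lemma 2.** *Let $I$ be independent, $R\subseteq I$ and $\eta=2h\cdot4^{|R|}$. Then $G-R$ does not contain $\eta$ disjoint paths with both ends in $A(R)$ such that each path has an inner node in $I$ with no neighbor on the other paths.*

*Proof.* Suppose that such paths exist. Among them are $P_1,\dots,P_{2h}$ whose first ends have the same neighborhood $Q$ in $R$, and whose last ends have the same neighborhood $Q'$ in $R$. Choose distinct nodes $q_1,\dots,q_{2h}\in Q$ and $q'_1,\dots,q'_h\in Q'$.

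For $i\le h$, the special inner node $w_i$ divides $P_i$ into two halves. Add $q_i$ to the first half. Add $q'_i$, $P_{h+i}$ and $q_{h+i}$ to the second half. The resulting $2h$ sets are disjoint and connected. Each contains a node of $Q$ and a node adjacent to all of $Q$, so they are pairwise adjacent. Each $w_i$ is adjacent to exactly its own two sets. This gives $M_h$. □

The next lemma is a version of a result of Robertson and Seymour [15]. We include the standard proof.

**Lemma 3.** *Let $T$ be a set of $s$ nodes in a graph $F$. Suppose that $C_1,\dots,C_t$, $t\ge2s$, form a $K_t$-model once $T$ is made a clique. Call a separation $(V_1,V_2)$* relevant *if $T\subseteq V_1$ and some $C_i\subseteq V_2\setminus V_1$. If every relevant separation has order at least $s$, then $F$ has a $K_s$-model rooted at $T$.*

*Proof.* Use induction on the number of nodes. Suppose that a relevant separation has order $s$ and $V_1\ne T$. By Menger's theorem, $F[V_1]$ contains $s$ disjoint paths from $T$ to $T'=V_1\cap V_2$. The hypotheses hold for $F[V_2]$, $T'$ and the sets $C_i\cap V_2$. Apply induction and append the paths.

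If there is no such separation, contracting an edge that is neither inside $T$ nor between two different $C_i$ preserves the hypotheses. We may therefore assume that no such edge exists. Then every $C_i$ is a subset of $T$ or a single node outside $T$. These single nodes form a clique $C$ of size at least $s$. A cover of the edges between $T$ and $C$ by fewer than $s$ nodes would give a relevant separation of order less than $s$. By König's theorem, $T$ can be matched into $C$, and the matching is the required model. □

**Lemma 4.** *For all $g,s$ there is $q_0(g,s)$ with the following property. Let $F$ have no $g\times g$ grid as an induced minor, let $\mathcal B$ be a bramble in $F$ of order at least $q_0$, and let $|T|=s$. If $\beta(Y)$ meets $T$ whenever $|Y|<s$, then $F$ has a $K_s$-model rooted at $T$.*

*Proof.* Choose $q_0\ge s$ so that (T1) gives a $K_{3s}$-model, and use induction on the number of nodes. If Lemma 3 applies, we are done. Otherwise take a relevant separation $(V_1,V_2)$ of minimum order $s'<s$, and put $T'=V_1\cap V_2$.

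At least $2s'$ sets of the model avoid $T'$, and they all lie in $V_2\setminus V_1$. By minimality and Lemma 3, $F[V_2]$ has a $K_{s'}$-model rooted at $T'$. Thus the graph $F'$ obtained from $F[V_1]$ by making $T'$ a clique is a smaller induced minor of $F$.

The component $\beta(T')$ meets $T$, so it lies in $V_1\setminus V_2$. Hence every member meets $V_1$. The traces of the members on $V_1$ form a bramble of $F'$ whose order is no smaller. The hypothesis on $T$ persists, because any excursion of a path into $V_2$ can be replaced by an edge inside $T'$. Apply induction to $F'$ and undo the contractions. □

### 3.2 Removing an Independent Set from the Main Block

The following proof combines rounding by $\varepsilon$-nets, as in [5], with a path-growing argument in the spirit of Gyárfás [11].

**Proposition 1** *For all $\eta,d$ there is $k=k(\eta,d)$ with the following property. Let $W$ be an independent set in an arbitrary graph, and suppose that the sets $N[v]\cap W$ have VC-dimension at most $d$. Let $\mathcal B$ be a bramble that is hit by no $W$-cut of order at most $k$. Then one of the following holds.*

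*(a) There is a $W$-cut $X$ of order at most $k-2$ with $B(X)\cap W=\emptyset$.*

*(b) There are $R=\{w_1,\dots,w_\eta\}\subseteq W$ and a set $T=\{t_1,\dots,t_{2\eta}\}$ of $2\eta$ nodes such that $N(w_i)\cap T=\{t_{2i-1},t_{2i}\}$ for all $i$. Whenever $|Y|<2\eta$, some node of $T\setminus Y$ has a neighbor in $\beta(N[R]\cup Y)$.*

*Proof.* All cuts are $W$-cuts. Those used below have order bounded in terms of $\eta$ and $d$, and we take $k$ to exceed this bound by two.

*Fans.* Call a nonempty path $P$ *anchored* if $P\subseteq\beta(X)$ for every cut $X$ of order at most $3\eta$ that avoids $P$. Let $P^-$ be $P$ without its last node. If $P^-$ is nonempty and not anchored, fix a cut $X_P$ of order at most $3\eta$ such that $P^-$ avoids both $X_P$ and $\beta(X_P)$. If $P^-$ is empty, put $X_P=\emptyset$.

A *fan* $\Phi$ consists of a node $w\in W$ and two disjoint paths $tP$ and $t'P'$, subject to these conditions:

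* $t,t'\in N(w)$;
* $P$ and $P'$ avoid $N[w]$ and are anchored;
* neither $P^-$ nor $P'^-$ is anchored.

Its *guard* $X_\Phi$ is the union of $N[w]$, $X_P$, $X_{P'}$ and the last nodes of $P$ and $P'$. This is a cut of order at most $6\eta+3$.

*Existence of fans.* Let $X$ be one of our cuts and let $w\in W\cap B(X)$. We claim that $\beta(X)$ contains a fan.

Put $X^+=X\cup N[w]$. Since $B(X)$ is 2-connected, it contains two paths from $w$ to $B(X^+)$ that share only $w$. Let $t,t'$ be their last nodes in $N(w)$. Consider disjoint paths $tP,t'P'$, where $P,P'$ avoid $X^+$ and may be empty, such that:

1. neither $P^-$ nor $P'^-$ is anchored;
2. with $O=X^+\cup P\cup P'$, the two paths can be continued disjointly, outside $O$, to $B(O)$.

The block $B(O)$ is defined, since a member avoiding $X^+$, $X_P$, $X_{P'}$ and the two last nodes avoids $O$. Empty $P,P'$ satisfy both conditions. Choose a pair of maximum total length.

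Suppose that $P$ is not anchored, and append the next node $u$ of its continuation. Condition 1 still holds. Stop both continuations at their first nodes in $B(O)$. By 2-connectivity they extend disjointly, inside $B(O)$, to $B(O\cup\{u\})$. Thus condition 2 also holds, contrary to maximality. So $P$, and likewise $P'$, is anchored. This proves the claim.

*A covering LP.* Call the singletons and the sets $N[w]$, $w\in W$, *atoms*. Assign nonnegative weights of minimum total to the atoms so that every fan meets atoms of total weight at least one. Put $m=\eta^2(6\eta+3)$.

Suppose that the minimum exceeds $m$. By LP duality there is a distribution on fans under which each atom is met with probability less than $1/m$. Sample $\eta$ fans independently. With positive probability, none meets the guard of another.

Such fans are disjoint. Indeed, an anchored path avoiding $X_P$ lies in $\beta(X_P)$ and so avoids $P^-$, and all other nodes of a fan belong to its guard. Let $R$ and $T$ consist of the nodes $w$ and $t,t'$ of these fans. A set $Y$ with $|Y|<2\eta$ avoids one of the paths $tP$. Then $P$ avoids $N[R]\cup Y$, a cut of order at most $3\eta$, and so lies in $\beta(N[R]\cup Y)$. This gives (b).

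Now suppose that the minimum is at most $m$. Call a node *heavy* if the atoms containing it have total weight at least $1/10$. At most $20m$ singletons have weight at least $1/20$. For every other heavy node $v$, the atoms $N[w]$ with $w\in N[v]\cap W$ have total weight at least $1/20$. By (T2), a cut $X_1$ of bounded order contains all heavy nodes.

As long as $B(X_i)$ meets $W$, take a fan $\Phi_i$ in $\beta(X_i)$ and put $X_{i+1}=X_i\cup X_{\Phi_i}$. In every $X_i$, including $X_1$, we make each support node that lies in $W$ a center. This does not increase the order.

Only five nodes of $\Phi_i$ lie outside $P_i^-\cup P_i'^-$, and none is heavy. Thus $P_i^-\cup P_i'^-$ meets atoms of total weight greater than $1/2$.

None of these atoms meets a later fan. For singletons this follows from $\beta(X_{i+1})\subseteq\beta(X_{P_i})\cap\beta(X_{P_i'})$. If an atom $N[w]$ meets $\beta(X_{i+1})$, then $w$ is not a center of $X_{i+1}$. Hence $w\in\beta(X_{i+1})$, and $N[w]$ avoids $P_i^-\cup P_i'^-$.

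The process therefore stops after fewer than $2m$ fans, and (a) holds. □

### 3.3 Splitters

**Definition 2** *A* splitter *consists of sets $R\subseteq Y\subseteq X\subseteq H\subseteq V$ with $X\subseteq Y\cup N(R)$, and a* label *$\ell(K)\subseteq H$ for each component $K$ of $G-H$, such that*
$$|\ell(K)|\le1\qquad\text{and}\qquad N(K)\subseteq X\cup\ell(K).$$
*Its* centers *are the nodes of $R$, and its* order *is $|Y|$. An edge is* kept *if it has an end in $Y$, or if both ends lie in one set $K\cup\ell(K)$. All other edges are* lost.

We can always add a node to $Y$, $X$ and $H$, letting the new components inherit their labels. Kept edges remain kept.

In the rest of Section 3, $I$ is an independent set, $J$ is a set disjoint from $I$, and $\Sigma$ is the bipartite graph of all edges of $G$ between $I$ and $J$. We seek splitters whose lost edges are not needed to connect $\Sigma$. The first step removes the nodes that have many neighbors in a given set.

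**Lemma 5.** *For $R\subseteq I$ there is a splitter with centers in $I$ and with sets $\bar Y\supseteq R$ and $\bar X=\bar H\supseteq A(R)$ such that every lost edge of $\Sigma$ has the following properties:*

1. *its end in $J$ lies in $A(R)$;*
2. *both ends are joined to $\bar Y$ by kept edges of $\Sigma$.*

*Its order is bounded in terms of $|R|$. It can be computed in polynomial time from $G$ and a list of nodes whose length is bounded in terms of $|R|$.*

*Proof.* Put $A=A(R)$, and take $\eta$ from Lemma 2. Consider the components $Q$ of $\Sigma-A-R$ with $\emptyset\ne N_\Sigma(Q)\subseteq A$.

*Components with at least two neighbors.* There are no $\eta$ such components each of which has two $\Sigma$-neighbors shared with none of the others. Indeed, paths through them between these neighbors would contradict Lemma 2. The sets $N_\Sigma(Q)$ of size at least two thus have $\nu<\eta$ and $\lambda<\eta+2$. By (T3) they have a bounded hitting set $Y_A$.

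*Components with one neighbor.* Write $N_\Sigma(Q)=\{a_Q\}$ and choose $w_Q\in Q\cap I$ adjacent to $a_Q$. Let $W$ be the set of these nodes $w_Q$. In $G-R$, make $A$ a clique, and consider the bramble of singletons of $A$. Apply Proposition 1 with parameters $\eta$ and $3h$, as Lemma 1 permits, and let $k$ be its constant.

In outcome (b), Menger's theorem gives $2\eta$ disjoint paths from $T$ to $A$ that avoid the nodes $w_i$ and their neighbors outside $T$. Stopped at their first nodes in $A$, they are paths of $G-R$. Joining them in pairs through the $w_i$ contradicts Lemma 2.

So some $W$-cut $X$ of order at most $k$ either contains $A$ or satisfies (a). In the latter case $A\setminus X\subseteq B(X)$. In both cases:

$(*)$ If $w_Q\in W\setminus X$ and $a_Q\notin X$, the component of $G-R-A-X$ containing $w_Q$ has $a_Q$ as its only neighbor in $A\setminus X$.

Construct $k+2$ such cuts in succession, each time removing all earlier supports from $W$. Their center sets are disjoint. Let $X''$ be the last cut, with centers $R''$. Some earlier cut $X'$ has a center set $R'$ that avoids the support of $X''$. Thus $R'\cap X''=R''\cap X'=\emptyset$.

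Let $\bar Y$ contain $R$, $Y_A$, all $k+2$ supports, and every $a_Q$ for which $w_Q$ lies in a support. For each $r\in R'$, if its component in $G-R-A-X''$ has exactly one neighbor in $A\setminus X''$, add that neighbor too. Do the same with the two cuts exchanged. Set
$$\bar X=\bar H=\bar Y\cup A\cup\bigl(N(R')\cap N(R'')\bigr),$$
with centers $R\cup R'\cup R''$. If a component of $G-\bar X$ has exactly one neighbor in $A\setminus X'$, that neighbor is its label. Otherwise its label is empty.

The nodes of $R'\cup R''$ lie in different components of $\Sigma-A-R$. Hence every node of $\Sigma$ in $\bar X\setminus\bar Y$ lies in $A$, which proves property 1. Every node of $A\cap J$ has a kept edge to $R$.

The other end of a lost edge lies in a component $Q$ of $\Sigma-A-R$, and all edges inside $Q$ are kept. If $Q$ meets $\bar Y$ or has a $\Sigma$-neighbor in $\bar Y$, property 2 follows. Otherwise $N_\Sigma(Q)=\{a_Q\}$, and $(*)$ applies to $w_Q$ for both $X'$ and $X''$. Let $D'$ and $D''$ be the two components it provides.

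Since $a_Q\notin\bar Y$, the set $D''$ avoids $R'$. As $R'\cap X''=\emptyset$, it also avoids $N(R')$. Likewise $D'$ avoids $N(R'')$. A neighbor of $D'\cap D''$ outside $A\cup\bar Y$ lies in one of $N(R')$ and $N(R'')$, and therefore in both.

So the component of $G-\bar X$ containing $Q$ lies in $D'\cap D''$ and has label $\{a_Q\}$. No edge of $\Sigma$ at $Q$ is lost in this case. □

### 3.4 Balanced Splitters

**Lemma 6.** *The set $I$ can be ordered so that, for every initial segment $W$, there is $C\subseteq J$ with these properties:*

1. *each node of $W$ has at most one neighbor in $C$;*
2. *nodes of $I\setminus W$ that are connected in $\Sigma$ are connected in $\Sigma[(I\setminus W)\cup C]$.*

*Proof.* Start with $W=\emptyset$ and $C=J$. Given $W\ne I$, shrink $C$ to a minimal set with property 2. Every node of $C$ is now a cut node of $\Sigma[(I\setminus W)\cup C]$. An end block of this bipartite graph contains at most one node of $C$, so it is a single node or an edge. Thus some node of $I\setminus W$ has degree at most one. Append it to $W$. Both properties are preserved. □

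**Proposition 2** *There is a constant $\kappa=\kappa(g,h)$ such that, given $G$ and $Z\subseteq V$, one can compute in polynomial time a list of splitters of order at most $\kappa$ with the following property. For all $I$ and $J$ as above, some splitter in the list satisfies:*

1. *its centers lie in $I$;*
2. *every component of $G-H$ contains at most $|Z|/2$ nodes of $Z$;*
3. *deleting its lost edges from $\Sigma$ does not change the components of $\Sigma$.*

*Proof.* We construct a splitter for given $I,J$ and describe the list at the end. Let $\mathcal B$ consist of the connected sets containing more than half of $Z$. Any two members intersect. Condition 2 says that $H$ hits $\mathcal B$.

Let $k=k(h,3h)$. Let $q\ge\max\{k,\,h+q_0(g,2h)\}$ also exceed by two the orders of all cuts in Step 2. Those orders are bounded in terms of $k$ and $h$ alone.

*Step 1: choosing an initial segment.* Call $W'\subseteq I$ *robust* if no $W'$-cut of order at most $q$ hits $\mathcal B$. Subsets of robust sets are robust.

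For robust $W'$, Proposition 1 with $\eta=h$ gives outcome (a). Indeed, suppose that (b) holds. Apply Lemma 4 to $G-(N[R]\setminus T)$ and the members avoiding $N[R]$. It gives a $K_{2h}$-model rooted at $T$, which together with $R$ yields $M_h$.

If $\emptyset$ is not robust, take $Y=X=H$ to be a hitting set of at most $q$ nodes, with no centers and empty labels. No edge is lost, and we are done.

Otherwise order $I$ by Lemma 6. Call an initial segment *good* if deleting at most $k$ nodes from it makes it robust. Let $W$ be the shortest segment that is not good, or $W=I$ if all are good. In either case $W\setminus E_0$ is robust for some $E_0$ with $|E_0|\le k+1$. Let $C$ be the set that Lemma 6 provides for $W$.

*Step 2: a main block and its pieces.* Apply outcome (a) successively $6h+k+1$ times. Start with $W\setminus E_0$, and each time remove all earlier supports from this set.

Let $X_0$ be the last cut, with support $Y_0$ and centers $R_0$. Among the earlier cuts, choose $X_1,\dots,X_{6h}$ whose pairwise disjoint center sets $R_1,\dots,R_{6h}$ avoid $Y_0$, and hence $X_0$.

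For $i\ge1$, the set $R_0$ avoids both $X_i$ and $B(X_i)$. Enlarge $X_i$ by the heads, with respect to $B(X_i)$, of the nodes in $R_0\cap\beta(X_i)$. Then
$$N[R_0]\cap\beta(X_i)=\emptyset\qquad(1\le i\le6h).\tag{1}$$

From now on, heads and pieces refer to $B=B(X_0)$. Let $Y'$ consist of $E_0$, the supports of all the cuts just constructed (after enlargement), and the heads of those of these nodes that lie in $\beta(X_0)$. In particular,
$$B\cap W\subseteq Y'.\tag{2}$$
Define
$$R^*=R_1\cup\dots\cup R_{6h},\qquad A=A(R^*),\qquad X^*=X_0\cup\dots\cup X_{6h}\cup Y',$$
$$K^*=\beta(X^*),\qquad B^*=(B\cap N[K^*])\setminus(A\cup Y').$$
We establish three facts.

(i) *For $b\in B\setminus Y'$, the set $D_b\setminus\{b\}$ avoids $X^*$.* It avoids $X_0$ and $Y'$ by definition. If it contained a neighbor of $r\in R^*$, then $r\in D_b$, because $r\notin X_0$. This would put $b$ in $Y'$.

(ii) *For $b\in B^*$, every neighbor $v\in X_0$ of $D_b$ lies in $A\cup Y'$.* Suppose not. Then $v\in N(R_0)$, and each of $v,b$ lies in fewer than $3h$ of the cuts $X_1,\dots,X_{6h}$. Some such $X_i$ avoids both, and by (i) it avoids $D_b$. Since $b\in N[K^*]$ and $K^*\subseteq\beta(X_i)$, we get $v\in\beta(X_i)$. This contradicts (1).

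(iii) *The set $K^*$ is a union of pieces with heads in $B^*$. Moreover, $N(K^*)\subseteq(B^*\setminus K^*)\cup A\cup Y'$ and $B^*\setminus K^*\subseteq N(R^*)$.* The set $K^*$ contains a member, so it meets $B$. If it meets $D_b$, it therefore contains $b$, and by (i) it contains $D_b$. The first inclusion follows from (ii), since edges between pieces join heads. The second follows from $N(K^*)\subseteq X^*$.

*Step 3: removing $A$.* Apply Lemma 5 to $R^*$, obtaining $\bar Y$ and $\bar X$. Let $\bar K$ be the component of $G-\bar X$ that contains a member, or $\bar K=\emptyset$ if there is none. It remains to split $\bar K$.

*Step 4: removing heads.* If $W=I$, put $R^\circ=Y^\circ=\emptyset$ and $H^*=B^*$.

If $W\ne I$, then $W$ is not good, so $W\setminus Y_0$ is not robust. Choose a cut $X^\circ=N[R^\circ]\cup Y^\circ$ of order at most $q$ that hits $\mathcal B$, with $R^\circ\subseteq W\setminus Y_0$. Put $H^*=B^*\cap N(R^*\cup R^\circ)$.

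Let $Y$ be the union of the following sets:

* $Y'$, $\bar Y$, and the label of $\bar K$ if $\bar K\ne\emptyset$;
* $Y^\circ$ and the heads of the nodes in $Y^\circ\cap\beta(X_0)$;
* $C\cap N(R^*\cup R^\circ)$.

The last set is bounded by Lemma 6, because $R^*\cup R^\circ\subseteq W$. Hence $Y$ is bounded.

Consider a component $K$ of $G-(A\cup Y\cup H^*)$. By (ii), either $K\subseteq D_b\setminus\{b\}$ for some $b\in H^*$, or $K$ avoids all pieces with heads in $H^*$. Put $\ell^*(K)=\{b\}$ in the first case and $\ell^*(K)=\emptyset$ in the second. By (ii) and (iii),
$$N(K)\subseteq A\cup Y\cup\bigl(H^*\cap N(R^*\cup R^\circ)\bigr)\cup\ell^*(K).\tag{3}$$

We claim that $K$ contains no member. If it did, it would meet $K^*$, and so $K\subseteq K^*$ by (iii). It would also meet $B$, since the member avoids $X_0$. For $W=I$ this is impossible, as $B\cap K^*\subseteq H^*$.

For $W\ne I$, the member meets $X^\circ$, so $K$ contains a neighbor $v$ of some $r\in R^\circ$. Since $v\notin H^*$, we have $v\in D_b\setminus\{b\}$ for some $b$. Since $r\notin X_0$, also $r\in D_b$, and hence $b\in Y$. Then $K\subseteq D_b\setminus\{b\}$, so $K$ misses $B$. This contradiction proves the claim.

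Now set
$$H=\bar X\cup Y\cup(H^*\cap\bar K),\qquad X=\bar X\cup Y\cup\bigl(H^*\cap\bar K\cap N(R^*\cup R^\circ)\bigr).$$
The centers are those from Lemma 5 together with $R^*\cup R^\circ$. A component of $G-H$ outside $\bar K$ inherits its label from Lemma 5. A component inside $\bar K$ lies in one of the components $K$ above and receives the label $\ell^*(K)\cap\bar K$. By (3), this is a splitter, and it satisfies conditions 1 and 2.

*Step 5: restoring connectivity.* Consider an edge of $\Sigma$ that is lost now but was kept in Lemma 5. It lies inside $\bar K$, avoids $Y$, and has an end $b\in H^*$.

We have $b\notin I$. This follows from (2) if $W=I$, and from the independence of $I$ otherwise. So the other end $u$ lies in $I\setminus Y$, and thus outside $X_0$. If $u\in W$, then (2) gives $u\in D_b\setminus\{b\}$, and the edge would be kept. Therefore $u\in I\setminus W$. In particular $W\ne I$, and $b$ has a kept edge to $R^*\cup R^\circ\subseteq Y$.

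Together with Lemma 5, this has two consequences for every lost edge of $\Sigma$.

* Its end in $J$ lies in $N(R^*\cup R^\circ)\setminus Y$, and hence outside $C$.
* Both ends are joined by kept edges of $\Sigma$ to $Y\cup(I\setminus W)$. For an edge already lost in Lemma 5, follow the path to $\bar Y$ until it reaches a newly lost edge, if any.

By the first consequence, all edges of $\Sigma[(I\setminus W)\cup C]$ are kept, and only components of $\Sigma$ that meet $Y$ lose edges. Within each such component, the nodes of $I\setminus W$ remain connected by Lemma 6. By the second consequence, the lost edges therefore run among at most $2|Y|$ components of the kept graph. At most $2|Y|$ of them suffice to restore the components of $\Sigma$. Add one end of each to $Y$. Now condition 3 holds as well.

*The list.* The order of the splitter is bounded independently of $Z$, $I$ and $J$. The splitter can be computed in polynomial time from $G$, $Z$, the case in Step 4, and a bounded list of nodes. This list records the supports and centers, the sets $Y'$ and $Y$, the list from Lemma 5, and the nodes added in Step 5. We try all such data and retain the outcomes that are splitters of order at most $\kappa$. □

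## 4 Polyhedral Study

### 4.1 A Polynomial Family of Subproblems

Let $\Gamma$ be a subgraph of $G$. Write $N_\Gamma(F)$ for the nodes outside $F$ that have a $\Gamma$-neighbor in $F$.

A *$\Gamma$-decomposition* is a rooted tree of node sets with empty leaves. Each nonempty set $F$ has either one child $F\setminus\{v\}$ with $v\in F$, or two nonempty children that partition $F$ and are joined by no edge of $\Gamma$. Its *width* is the maximum of $|N_\Gamma(F)|$ over its sets.

**Proposition 3** *There are a constant $\omega=\omega(g,h)$ and a family $\mathcal F$ of subsets of $V$, computable in polynomial time, with the following property. For every connected set $S$ and every $\rho\in S$, there are a connected spanning subgraph $\Gamma$ of $G[S]$ and a $\Gamma$-decomposition with root $V\setminus\{\rho\}$, width at most $\omega$, and all sets in $\mathcal F$.*

*Proof.* We first use a construction of Duchet and Meyniel [8]. Start with $I=\{\rho\}$. While $S\not\subseteq N[I]$, add a node of $S\setminus N[I]$ adjacent to $S\cap N(I)$. The final set $I$ is independent, and the edges between $I$ and $S\setminus I$ form a connected spanning subgraph $\Gamma_0$ of $G[S]$.

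We start with $\Gamma=\Gamma_0$ and delete edges during a recursion. The recursion follows the usual passage from balanced separators to tree decompositions [15].

*Regions.* A *region* is a connected set $U$ together with a set $Z$ of at most $2\kappa+4$ *markers* and sets $A_z\subseteq N(z)$ for $z\in Z\cap I$. We require:

1. $U$ is a component of $G-(Z\cup\bigcup_z A_z)$;
2. each $A_z$ is empty or equals $X\cap N(z)$, where $X$ belongs to a splitter listed by Proposition 2 for some set of at most $2\kappa+4$ nodes;
3. $N_\Gamma(U)\subseteq Z$, and $\Gamma$ contains all edges of $\Gamma_0$ from $U$ to $U\cup N_\Gamma(U)$.

By conditions 1 and 2, all possible sets $U$ belong to a polynomial family that can be enumerated without knowing $S$. The components of $G-\rho$ are regions with $Z=\{\rho\}$ and $A_\rho=\emptyset$. We split them off from $V\setminus\{\rho\}$ one at a time.

*Processing a region.* Apply Proposition 2 to $Z$, with independent set $I\cap U$ and with
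$$J=\bigl((S\cap U)\cup N_\Gamma(U)\bigr)\setminus I.$$
By condition 3, the resulting graph $\Sigma$ is a subgraph of $\Gamma$. Add one node of $U$ to the set $Y$ of the splitter, so that $|Y|\le\kappa+1$. Delete the lost edges of $\Sigma$ from $\Gamma$. The graph $\Gamma$ stays connected, and only edges with an end in $U$ are affected.

Let $K$ be a component of $G-H$, and let $U'$ be a component of $G[U\cap K]$. We show that $U'$ is a region with markers
$$Z'=(Z\cap K)\cup Y\cup\ell(K).$$
There are at most $(\kappa+2)+(\kappa+1)+1=2\kappa+4$ of them. Old markers retain their sets $A_z$. Each center $r$ receives $A_r=X\cap N(r)$, taken before the extra node was added. Centers lie in $U$, so they are not old markers. Other new markers receive the empty set.

Since $I$ is independent and contains the centers, $I\cap X\subseteq Y$. Consequently
$$I\cap N[K]\subseteq K\cup Y\cup\ell(K).\tag{4}$$
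The markers in $Z'$ and their sets avoid $U'$. Let $v\in N(U')$. If $v\notin K$, then $v\in X\cup\ell(K)$, which is covered by $Z'$ and the new sets $A_r$. If $v\in K$, then $v\in N(U)$. In that case either $v\in Z\cap K$, or $v\in A_z$ for an old marker $z$, which lies in $Z'$ by (4). This proves condition 1, and condition 2 is clear.

An edge of $\Gamma$ at $U'$ survives exactly when its other end lies in $K\cup Y\cup\ell(K)$. For edges of $\Sigma$ this is the definition of a kept edge. Every other edge at $U'$ ends in $Z\cap I$, and (4) applies. Condition 3 follows.

*The decomposition.* Remove the nodes of $Y\cap U$ from $U$ one at a time. Divide the rest into groups as follows. Each $b\in(H\cap U)\setminus Y$ forms a group with all sets $K\cap U$ for which $\ell(K)=\{b\}$. Every remaining nonempty set $K\cap U$ is a group of its own.

No edge of $\Gamma$ joins different groups. Split the groups off in a fixed order. In each group, remove its node $b$, if any, and split off the regions $U'$ in a fixed order. These regions are smaller than $U$, and we continue recursively.

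Every intermediate set has its $\Gamma$-neighbors in $Z\cup Y$, apart from at most one node $b$. Later deletions can only shrink these neighborhoods, so $\omega=3\kappa+6$ suffices. The $O(n)$ intermediate sets are determined by $U$, the splitter and the extra node. Let $\mathcal F$ contain them for all such choices, together with the initial sets for every $\rho$. □

### 4.2 The Extended Formulation

We obtain the formulation from a dynamic program, by the method of Martin, Rardin and Campbell [13].

*Proof of Theorem 1, part 1.* It suffices to treat $\mathscr P(G,c,\mathcal A)$, since $c=0$ and $\mathcal A=\{0\}$ give $\mathscr P(G)$.

*States and rules.* A *state* is a tuple $(F,Z,\pi,b)$. Here $F\in\mathcal F$, the set $Z\subseteq V\setminus F$ has at most $\omega$ nodes, $\pi$ is a partition of $Z$, and $0\le b\le b_{\max}$. It asks for a set $S_F\subseteq F$ of cost $b$ such that every component of $G[S_F\cup Z]$ meets $Z$, and each class of $\pi$ lies in one component.

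There are four kinds of rules.

* A *start rule* selects a root $\rho$. It produces the state $(V\setminus\{\rho\},\{\rho\},\{\{\rho\}\},b)$, where $b+c_\rho\in\mathcal A$.
* An *end rule* removes a state with $F=\emptyset$, $b=0$ and $\pi$ consisting of singletons.
* A *node rule* replaces a state on $F$ by one on $F\setminus\{v\}$, where $v\in F$. It selects $D=\{v\}$ or $D=\emptyset$.
* A *split rule* replaces a state on $F$ by two states on nonempty sets partitioning $F$. It selects $D=\emptyset$.

In the last two kinds, the new states $(F_i,Z_i,\pi_i,b_i)$ must satisfy $Z_i\subseteq Z\cup D$ and $b=c(D)+\sum_i b_i$. Moreover, take $G[Z\cup D]$ and make every class of every $\pi_i$ a clique. Each component of this graph must meet $Z$, and each class of $\pi$ must lie in one component. The number of states and rules is polynomial in $n$ and $b_{\max}$.

*Correctness.* By induction on $|F|$, the nodes selected in a complete derivation of a state form a set $S_F$ as requested, and no node is selected twice. A complete derivation beginning with a start rule thus selects a feasible pair $(\rho,S)$.

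Conversely, let $(\rho,S)$ be feasible, and take its decomposition from Proposition 3. At the root use the start state of cost $c(S)-c_\rho$. At every other set $F$, put $Z=N_\Gamma(F)$ and $b=c(S\cap F)$. Let $\pi$ record which nodes of $Z$ are connected by edges of $\Gamma$ having an end in $F$. Since $\Gamma$ is connected and $\rho\notin F$, these states obey the rules. Hence complete derivations select exactly the feasible pairs.

An optimal derivation can be found by dynamic programming in order of increasing $|F|$. This gives the algorithm.

*The linear program.* Introduce a variable $f_e\ge0$ for each rule $e$. Let $m_{e\sigma}$ be the number of copies of the state $\sigma$ that $e$ produces. Impose
$$\sum_{e\text{ start rule}}f_e=1,\qquad \sum_{e\text{ applies to }\sigma}f_e=\sum_e m_{e\sigma}f_e\quad\text{for all states }\sigma,\tag{5}$$
$$x_v=\sum_{e\text{ start rule with root }v}f_e,\qquad y_v=\sum_{e\text{ selects }v}f_e\quad\text{for all }v\in V.\tag{6}$$
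The rule counts of a complete derivation satisfy (5), and (6) then gives its incidence vector.

Conversely, let $f$ satisfy (5). Generate a random derivation by choosing the start rule, and then a rule for each state that appears, with probability proportional to $f_e$. By (5), a rule is always available. Induction in order of decreasing $|F|$ shows that the expected number of uses of $e$ is $f_e$. Thus $(\mathbf x,\mathbf y)$ is a convex combination of feasible incidence vectors. The system (5)–(6) therefore projects exactly onto $\mathscr P(G,c,\mathcal A)$. □

## 5 Conclusion

On induced-minor-closed classes of undirected graphs, the connected subgraph polytope has extended formulations of polynomial size exactly when one planar graph and one graph $M_h$ are excluded. Unless P = NP, the same condition characterizes polynomial-time solvability of the MWCS. The separators behind this result may contain many nodes, but each is determined by a bounded number of them.

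The exponents obtained here are very large, and the formulation is not intended for direct computation. We leave open whether the exponent can be made independent of the class, and what the corresponding classification is for the directed problem of [1].
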